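# Learning k-State Text without Rank Assumptions: Vocabulary Exponent max{1, (k−1)/2}, Optimal if Noisy XOR Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embedding methods replace a vocabulary of $v$ words by a $k$-dimensional dictionary. Their theory usually assumes a hidden Markov model (HMM) whose matrices have full rank. We ask how much text an efficient learner needs without this assumption. For every fixed $k\ge3$, we give a polynomial-time algorithm that predicts any stationary $k$-state HMM to error $\epsilon$ from one sequence of $v^{(k-1)/2}\,\mathrm{poly}(1/\epsilon)$ tokens, with an extra factor $\sqrt{\log v}$ for even $k$. No rank, separation or mixing condition is needed. The degrees of the polynomials depend on $k$. The exponent drops to $r/2$ if the transition matrix has rank $r\ge2$, and to $1$ if either the transition matrix or the emission matrix is well conditioned. Under the standard hardness conjecture for noisy XOR, the exponents $(k-1)/2$ and, for $r<k$, $r/2$ are optimal at small constant error. Thus a corpus linear in the vocabulary suffices for up to three states, and under the conjecture a computational gap opens at four.

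## 1 Introduction and Related Work

Dhillon, Foster and Ungar [1] introduced Low Rank Multi-View Learning (LR-MVL) to make a large vocabulary cheap. LR-MVL learns one small dictionary, shared by all positions of a long context. It alternates between computing context features and averaging them over the occurrences of each word. Their analysis assumes infinite data from an HMM with rank $k$ transition and emission matrices. Two questions remain. How must the corpus grow with the vocabulary, and what does the rank assumption buy?

Earlier guarantees are of two kinds.

1. *With conditioning assumptions.* Spectral algorithms [2, 3, 4] have costs that depend on inverse singular values. Huang et al. [5] show that $\Theta(v)$ tokens are necessary and sufficient for a symmetric, well separated two-state HMM.

2. *Without them.* Sharan et al. [6] predict any $k$-state HMM to Kullback–Leibler (KL) error $\epsilon$ from $v^{O(\log k/\epsilon)}$ tokens. Han, Jiang and Wu [7] show that $O(v)$ tokens suffice for fixed $k$ and $\epsilon$, using time exponential in $v$. Their polynomial-time guarantee again needs $v^{O(\log k/\epsilon)}$ tokens. Both papers give conditional lower bounds by encoding constraint satisfaction problems in HMMs. In particular, any given power of $v$ is insufficient once $k$ is large enough [7, Theorem 3].

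These results leave the exponent for a given number of states undetermined, and their polynomial-time exponent diverges as $\epsilon\to0$. We prove that the exponent is at most $\max\{1,(k-1)/2\}$ at every fixed accuracy, and that it is exactly this if noisy XOR is hard. The dependence on rank is not monotone. A well conditioned transition matrix of rank $k$ gives exponent $1$, while rank $k-1$ is the hardest case.

Two structural results drive the proof. First, whatever a dictionary misses is visible in a correlation involving at most $\max\{2,k-1\}$ unknown word features. Second, just $\ell+1$ states can generate exactly a text assembled from noisy parity equations on $\ell$ variables.

Several ideas are borrowed. Barak and Moitra [8] connected tensor estimation with XOR refutation. Our sampling bound adapts the semirandom refutation arguments of [9, 10]. The order of the first informative correlation also governs planted satisfiability [11] and staged feature learning [12]. Growing a basis from counterexamples is standard for weighted automata [13]. Our reduction uses a measure due to Shearer [14], and Lemma 5 is a robust form of the classical equivalence test for probabilistic automata [15].

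Section 2 reviews the tools. Section 3 gives the method and its guarantees, Section 4 the lower bound, and Section 5 a summary. All proofs are in the supplementary material that follows the references.

## 2 Brief Review: Word Tensors and Pseudo-Expectations

Fix $k\ge2$ and let $v\ge2$. The letters $C,c$ and the notation $O(\cdot)$ involve positive constants that depend only on $k$.

An HMM has states $H_t\in[k]$, words $W_t\in[v]$, an initial law $\pi$, and row-stochastic matrices $T\in\mathbb R^{k\times k}$ and $O\in\mathbb R^{k\times v}$. We write $P_h^\pi$ for the law of its first $h$ words. A tensor $\Delta$ on $[v]^h$ acts on word features $\tau_t\in\mathbb R^v$ by $\Delta(\tau)=\sum_w\Delta(w)\prod_t\tau_t(w_t)$. In particular,

$$P(\tau_1,\dots,\tau_h)=\pi^\top\mathrm{diag}(O\tau_1)\,T\,\mathrm{diag}(O\tau_2)\cdots T\,\mathrm{diag}(O\tau_h)\,\mathbf 1.\tag{1}$$

A *pseudo-expectation* of degree $2\ell$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$, in variables subject to $x^2=1$. It satisfies $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le\ell$. Monomials of degree at most $\ell$ are therefore unit vectors for the semi-inner product $\tilde{\mathbb E}pq$. Evaluation at a sign vector is an example. For fixed $\ell$, semidefinite programming maximizes a linear objective over pseudo-expectations, to inverse polynomial accuracy, in polynomial time.

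We use four standard facts.

* **Auerbach's lemma.** Every subspace of $\mathbb R^v$ has a basis $e_i$ with $\|e_i\|_1=1$, and there are $x_i\in[-1,1]^v$ with $\langle e_i,x_j\rangle=\mathbf 1\{i=j\}$.
* **Grothendieck's inequality.** The maximum of $\sum M_{ab}\langle X_a,Y_b\rangle$ over unit vectors is at most twice its maximum over signs.
* **Matrix Khintchine inequality** ([16], with symmetrization). Let $A_j$ be independent, centered $N\times N$ matrices with $\sum A_jA_j^\top\preceq s^2I$ and $\sum A_j^\top A_j\preceq s^2I$ always. Then $\mathbb E\|\sum A_j\|\le2s\sqrt{2\log 2N}$.
* **Sign rounding** [17]. If $\Sigma\succeq0$ has unit diagonal and $\chi$ is the sign vector of an $\mathcal N(0,\Sigma)$ sample, then $\mathbb E\chi\chi^\top\succeq\frac12\Sigma$.

## 3 Higher Order Multi-View Learning (HO-MVL)

### 3.1 The HO-MVL method

The method keeps the shared dictionary and the averaging step of LR-MVL. It replaces canonical correlation analysis by a search over at most $\ell$ words at once.

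* In windows of $3k$ words, apply dictionary features at some positions. Search for correlated features outside the dictionary at the remaining positions, of which there are at most $\ell$.
* Use the result as a context feature, and average it over the occurrences of each word. This gives a new dictionary direction.
* When the search fails, fit an HMM with the help of the dictionary.

The search may return very noisy features. Averaging removes this noise, because its population value always lies in the span of the $k$ emission laws.

### 3.2 Theoretical Properties of HO-MVL

**Assumption 1.** *The order $\ell$ is an integer with $2\le\ell\le k$, and one of the following holds.*

* *(a) $\ell=\max\{2,k-1\}$.*
* *(b) $\mathrm{rank}\,T\le\ell$.*
* *(c) $\ell=2$ and $|\det T|\ge\gamma$.*
* *(d) $\ell=2$ and $\|y^\top O\|_1\ge\gamma\|y\|_1$ for all $y\in\mathbb R^k$.*

*Here $\gamma\in(0,1]$ is known, and $\gamma=1$ in cases (a) and (b).*

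Case (a) places no restriction on the HMM. Cases (c) and (d) each quantify one half of the rank assumption in [1].

**Definition 1.** *A dictionary consists of $d\le k$ pairs $(u_j,\phi_j)$ in $\mathbb R^v$, for $0\le j<d$, with $\phi_0=\mathbf 1$, $\|u_j\|_1=1$, $\|\phi_j\|_\infty\le2^k$ and $\langle\phi_i,u_j\rangle=\mathbf 1\{i=j\}$. Its residual projection $R=I-\sum_ju_j\phi_j^\top$ must satisfy $\|R\|_{1\to1}\le2^k$.*

**Definition 2.** *A known feature is one of the $\phi_j$. A new feature is $R^\top x$ with $x\in[-1,1]^v$. A test is a sequence of known and new features. Its order is the number of new ones.*

**Lemma 1.** *Let Assumption 1 hold, with any initial law and any dictionary. Suppose $|P(\tau)|\le\delta\le1$ for all tests of length $3k$ and order between $1$ and $\ell$. Then $|P(\tau)|\le C\delta^c/\gamma$ for all tests of length $2k$ and positive order.*

So a dictionary that passes the low order tests misses little at any order. Put

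$$v_\ell=v^{\ell/2}\ \ (\ell\text{ even}),\qquad v_\ell=v^{\ell/2}\sqrt{\log v}\ \ (\ell\text{ odd}).$$

Let $\hat\pi$ be the empirical law of $H_1,\dots,H_n$.

**Theorem 1.** *Let Assumption 1 hold, with any initial law, and let $0<\epsilon<1$. Given $W_1,\dots,W_n$ with $n\ge Cv_\ell(\epsilon\gamma)^{-C}$, HO-MVL runs in time $n^C$ and returns a $k$-state HMM $Q$ such that*

$$\mathbb E\|Q_h-P_h^{\hat\pi}\|_1\le\epsilon h\qquad\text{for every }h\ge1.$$

The law $\hat\pi$ appears because, without mixing, the text may never visit some states. The guarantee concerns the law of the text, since the hidden states need not be identifiable.

As in [7], we compare a predictor $q$ with the oracle that knows the model and the whole text:

$$\mathrm{risk}=\mathbb E\big\|q(\cdot\mid W_1,\dots,W_n)-\Pr(W_{n+1}=\cdot\mid W_1,\dots,W_n)\big\|_1.$$

**Theorem 2.** *For stationary HMMs satisfying Assumption 1, a predictor computable in time $n^C$ has risk at most $\epsilon\in(0,1)$ whenever $n\ge Cv_\ell(\epsilon\gamma)^{-C}$. Mixing it with the uniform law gives expected KL error at most $2\epsilon(1+\log(v/\epsilon))$.*

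Measuring error in KL therefore costs only a polylogarithmic factor in the corpus size.

### 3.3 Using a Single Sequence

Let $\hat P$ be the empirical law of the windows of $3k$ consecutive words. For a tensor $\Delta$ on $[v]^{3k}$, define

$$\|\Delta\|_*=\sup\big|\tilde{\mathbb E}\,\Delta(x_1,\dots,x_{3k})\big|.$$

The supremum is over sets $S$ of at most $\ell$ positions, fixed vectors $x_t\in[-1,1]^v$ for $t\notin S$, and pseudo-expectations of degree $2\ell$ in the coordinates of $(x_t)_{t\in S}$.

**Lemma 2.** *For every $k$-state HMM, $2\le\ell\le k$ and $n\ge6k$,*
$$\mathbb E\|\hat P-P_{3k}^{\hat\pi}\|_*\le C(v_\ell/n)^{1/4}.$$

The bound holds for any word frequencies. It is uniform over features, so every round can reuse the same text.

### 3.4 The HO-MVL Algorithm

**Algorithm 1: Learning the dictionary**

1. **Input:** $\hat P$, $\ell$ and a small rational $\delta>0$. Set $\theta=\delta^{\ell+1}$.
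2. Let $u_0$ be the first marginal of $\hat P$. Set $\phi_0=\mathbf 1$, $R=I-u_0\phi_0^\top$ and $d=1$.
3. Do the following for each $S\subseteq[3k]$ with $1\le|S|\le\ell$, and each choice of known features $\tau_t$ outside $S$.
   * Put $\tau_t=R^\top x_t$ for $t\in S$, and $\hat\Delta(x)=\hat P(\tau)$.
   * Maximize $\tilde{\mathbb E}\hat\Delta(x)$, to within $\theta$, over pseudo-expectations of degree $2\ell$.
   * Draw $\lceil\delta^{-2\ell-1}\rceil$ tuples $\chi$, obtaining each $\chi_t$ independently by sign rounding of $\tilde{\mathbb E}x_tx_t^\top$.
4. If no draw has $|\hat\Delta(\chi)|\ge\theta$, **output** the dictionary.
5. Otherwise take one such draw, its test $\tau$, and some $t\in S$. For every word $w$, compute
$$\hat m(w)=\hat P(\tau_1,\dots,\tau_{t-1},\mathbf 1_w,\tau_{t+1},\dots,\tau_{3k}).$$
6. Set $u_d=R\hat m/\|R\hat m\|_1$ and $\phi_d=R^\top\mathrm{sign}(R\hat m)$. Subtract $u_d\phi_d^\top$ from $R$ and increase $d$ by one.
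7. If $d>k$, abort and return an arbitrary HMM. Otherwise go to Step 3.

Step 5 is the averaging step of LR-MVL, weighted by word frequency.

**Algorithm 2: Fitting the model**

1. Let $\hat P_{2k}$ be the marginal of $\hat P$ on its first $2k$ positions. Set $\tilde P=(I-R)^{\otimes2k}\hat P_{2k}$.
2. On grids of mesh at most $\delta$, enumerate initial laws $\pi'$, transition matrices $T'$, vectors $b_0,\dots,b_{d-1}\in[-2^k,2^k]^k$ and matrices $M\in[-2^k,2^k]^{k\times k}$.
3. For each choice, use linear programming to seek $k\times v$ matrices $O'$ and $L$ such that:
   * $O'$ is row-stochastic, and $\|O'\phi_j-b_j\|_\infty\le\delta$ for all $j$;
   * every row of $L$ has $\ell_1$ norm at most $1$;
   * every row of $O'R^\top-ML$ has $\ell_1$ norm at most $k\delta$.
4. Among the models $Q=(\pi',T',O')$ found, **output** one minimizing $\|Q_{2k}-\tilde P\|_1$.

The columns of $O'$ are $k$-dimensional word embeddings. The forward filter of $Q$ supplies $k$-dimensional context-specific embeddings, from which the predictor of Theorem 2 is computed.

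## 4 Hardness Results

### 4.1 Setup

In *noisy $\ell$-XOR* with bias $\lambda$, a secret $\sigma\in\{\pm1\}^N$ is drawn uniformly. Each equation independently gives $\ell$ independent uniform indices $i_1,\dots,i_\ell\in[N]$ and a sign $y$ with conditional mean $\lambda\sigma_{i_1}\cdots\sigma_{i_\ell}$. Under the null law the signs are uniform.

**Assumption 2** (for a given $\ell\ge3$). *There is a rational $\lambda\in(0,1)$ such that, for every $a<\ell/2$, no randomized polynomial-time algorithm given $\lceil N^a\rceil$ equations distinguishes the two laws with constant advantage for all large $N$.*

This is the usual conjecture on sparse noisy parities, stated with independently drawn indices. It is unproved. Statistical query lower bounds [11] and sum-of-squares lower bounds [18] support its threshold.

### 4.2 Results

**Theorem 3.** *Let $3\le\ell<k$, and let Assumption 2 hold for $\ell$. There is $\epsilon_0>0$ with the following property. For every rational $a\in(0,\ell/2)$, no polynomial-time predictor using $n=\lceil v^a\rceil$ tokens has risk at most $\epsilon_0$, for all large $v$, on all stationary $k$-state HMMs whose transition matrix has rank $\ell$. This holds even for one fixed, known transition matrix with positive entries.*

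By Pinsker's inequality the theorem also applies to KL error, with a smaller constant.

Define the *vocabulary exponent* of a class as the infimum of the rational $a>0$ such that every fixed positive risk is attainable in polynomial time from $\lceil v^a\rceil$ tokens, for all large $v$. Estimating a law on $v$ words from independent samples needs $\Omega(v)$ tokens. Combining this with Theorems 2 and 3 gives Table 1.

| Stationary $k$-state HMMs | Exponent | Lower bound |
|---|---|---|
| All, $k\le3$ | $1$ | Unconditional |
| All, $k\ge4$ | $(k-1)/2$ | Assumption 2, $\ell=k-1$ |
| $\mathrm{rank}\,T\le r$, where $3\le r<k$ | $r/2$ | Assumption 2, $\ell=r$ |
| $\lvert\det T\rvert\ge\gamma$, any emissions | $1$ | Unconditional |

Table 1: Vocabulary exponents for fixed $k$ and $\gamma$. All upper bounds are unconditional.

## 5 Summary and Conclusion

A shared low dimensional dictionary can be learned in polynomial time for every HMM with a fixed number of states. Either half of the usual rank assumption, in quantitative form, makes a corpus linear in the vocabulary sufficient. With neither half, the exponent is at most $\max\{1,(k-1)/2\}$, and it cannot be improved if noisy XOR is hard.

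These results concern the dependence on the vocabulary. Our powers of $1/\epsilon$ grow rapidly with $k$, the constant $\epsilon_0$ is small, and we do not claim that the algorithm is practical.

# Supplementary Material

## A. Proof of Lemma 1

All features are bounded by $2^k$. Tests shorter than $3k$ can be padded with $\phi_0=\mathbf 1$, so the hypothesis applies to them too. Every $x\in[-1,1]^v$ decomposes as

$$x=R^\top x+\sum_j\langle u_j,x\rangle\phi_j,\qquad|\langle u_j,x\rangle|\le1.\tag{2}$$

**Case (c).** Let $\tau$ have length $2k$, with $\tau_t$ new. Put $f=O\tau_t$, and let $\nu$ be the law of $H_t$. For $1\le j\le k$,

$$\langle f,T^jf\rangle_\nu=\mathbb E\,\tau_t(W_t)\tau_t(W_{t+j})$$

is the value of a test of order two. Its absolute value is therefore at most $\delta$. The eigenvalues of $T$ lie in the unit disc, so the coefficients of its characteristic polynomial have absolute sum at most $2^k$. The Cayley–Hamilton theorem gives $|\det T|\,\langle f,f\rangle_\nu\le2^k\delta$. Conditioning on the hidden path,

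$$|P(\tau)|\le C\,\mathbb E|f(H_t)|\le C\sqrt{\delta/|\det T|}.\tag{3}$$

**Case (d).** Let $t$ be the first new position of $\tau$, and put $b(s)=\mathbb E[\prod_{i>t}\tau_i(W_i)\mid H_{t+1}=s]$. By duality, (d) says that $O[-1,1]^v\supseteq\gamma[-1,1]^k$. So $b=Ox$ with $\|x\|_\infty\le C/\gamma$, and $P(\tau)=P(\tau_1,\dots,\tau_t,x)$. Expanding $x$ by (2) leaves only tests of order one or two. Hence $|P(\tau)|\le C\delta/\gamma$.

**Cases (a) and (b).** Let $\mu_j$ be the largest $|P(\tau)|$ over tests of length at most $3k$ and order between $1$ and $j$. Take such a test $\tau$ of order exactly $j>\ell$.

For $1\le i\le\ell$, cut $\tau$ just after its $i$th new feature, into a prefix $a_i$ and a suffix $b_i$. Let $a_0=(\mathbf 1)$ and let $b_0$ be empty. Form the matrix of concatenations

$$K_{ii'}=P(a_ib_{i'}),\qquad0\le i,i'\le\ell.$$

Its entries are bounded by $C$. Its diagonal is $1,P(\tau),\dots,P(\tau)$. For $i<i'$, the test $a_ib_{i'}$ has length at most $3k$ and order $j+i-i'\in[1,j-1]$. So all entries above the diagonal are at most $\mu_{j-1}$ in absolute value. Every nonidentity permutation uses such an entry, which gives

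$$|P(\tau)|^\ell\le|\det K|+C\mu_{j-1}.\tag{4}$$

By (1), $K=ATB$, where $A$ is $(\ell+1)\times k$, $B$ is $k\times(\ell+1)$, and both have entries bounded by $C$.

If $\mathrm{rank}\,T\le\ell$, then $\det K=0$. This covers (b), and (a) for $k=2$. Otherwise we are in case (a) with $\ell+1=k$, so $|\det K|\le C|\det T|$. If $|\det T|\ge\sqrt\delta$, then (3) finishes the proof.

In all remaining situations, (4) gives $\mu_j\le C(\mu_{j-1}+\sqrt\delta)^{1/\ell}$. Start from $\mu_\ell\le\delta$ and iterate at most $3k$ times. ∎

## B. Proof of Lemma 2

**Lemma 3.** *Fix any $n$ tuples $w^i\in[v]^\ell$, with repetitions allowed and $2\le\ell\le k$. For independent uniform signs $\varepsilon_i$ and pseudo-expectations of degree $2\ell$,*

$$\mathbb E\sup_{\tilde{\mathbb E}}\Big|\tilde{\mathbb E}\sum_i\varepsilon_i\prod_{t=1}^\ell x_t(w_t^i)\Big|\le Cn^{3/4}v_\ell^{1/4}.$$

*Proof.* We may assume $\rho=v_\ell/n\le1$.

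Consider any sum $\sum_i\varepsilon_i\langle X_{a_i},Y_{b_i}\rangle$ of at most $n$ terms, with fixed indices taking at most $m$ values in all. Its supremum over unit vectors has expectation at most

$$C\sqrt{nm}.\tag{5}$$

This follows from Grothendieck's inequality, Hoeffding's inequality and a union bound over $2^m$ signs. For even $\ell$, split each monomial in half and take $m=2v^{\ell/2}$.

For odd $\ell$, put $N=v^{(\ell-1)/2}$. Write the $i$th monomial as $X_{a_i}Y_{b_i}Z_{w_i}$, with $a_i,b_i\in[N]$ and $w_i\in[v]$. Let $D=\lceil\rho^{-1/2}\rceil$.

*Repeated pairs.* Without looking at the signs, repeatedly remove groups of $D$ terms that share $(a,w)$ or share $(b,w)$. There are at most $n/D$ groups. Treat the shared monomial $X_aZ_w$ or $Y_bZ_w$ of each group as one unit vector. By (5), the removed terms contribute at most $C\sqrt{n(n/D+N)}\le Cn\rho^{1/4}$.

*Remaining terms.* For each $w$, these form a bipartite multigraph on the indices $a,b$, with degrees below $D$. By König's theorem it splits into $D$ matchings. Subdivide these to obtain, over all $w$, a total of $J\le2Dv$ matchings, each of size at most $2n/v$.

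Let $F_j$ be the sum of $\varepsilon_iX_{a_i}Y_{b_i}$ over matching $j$. By Cauchy–Schwarz, the contribution of all the matchings is at most $(J\sum_j\tilde{\mathbb E}F_j^2)^{1/2}$.

Define an $N^2\times N^2$ matrix $K_j$ with entry $\varepsilon_i\varepsilon_{i'}$ at $((a_i,a_{i'}),(b_i,b_{i'}))$, for distinct $i,i'$ in matching $j$. The $K_j$ are independent and centered. Each has at most one nonzero entry in any row or column. Together they have at most $m_0=2n^2/v$ nonzero entries.

Let $\Gamma_1$ be diagonal, with entry equal to $m_0/N^2$ plus the number of $j$ for which that row of $K_j$ is nonzero. Define $\Gamma_2$ in the same way for columns. Both are deterministic and have trace at most $2m_0$. For $A_j=\Gamma_1^{-1/2}K_j\Gamma_2^{-1/2}$,

$$\sum_jA_jA_j^\top\preceq\frac{N^2}{m_0}I,\qquad\sum_jA_j^\top A_j\preceq\frac{N^2}{m_0}I.$$

The monomials $X_aX_{a'}$ and $Y_bY_{b'}$ have degree at most $\ell$, so they are unit vectors. Thus, for every pseudo-expectation,

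$$\sum_j\tilde{\mathbb E}F_j^2\le n+2m_0\Big\|\sum_jA_j\Big\|.$$

By the matrix Khintchine inequality, the right side has mean at most $n+CN\sqrt{m_0\log v}\le Cnv_\ell/v$. The expected contribution is therefore at most $C\sqrt{Dnv_\ell}\le Cn\rho^{1/4}$. ∎

*Proof of Lemma 2.* We may assume $n\ge v_\ell$, since $\|\cdot\|_*\le\|\cdot\|_1$. Condition on the hidden path. The words are now independent. Let $\bar P$ be the conditional mean of $\hat P$.

In the definition of $\|\cdot\|_*$, multilinearity lets us take the fixed vectors to be signs. We may also take $|S|=\ell$, because a pseudo-expectation can set extra variables to fixed signs. This leaves at most $2^{Cv}$ choices of $S$ and fixed vectors.

Fix one choice and let $\Phi=\sup_{\tilde{\mathbb E}}|\tilde{\mathbb E}(\hat P-\bar P)(x)|$. Split the windows by starting position modulo $3k$. Within a class they are independent. Symmetrization and Lemma 3 give $\mathbb E\Phi\le C(v_\ell/n)^{1/4}$, as the fixed signs are absorbed into the $\varepsilon_i$.

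Changing one word changes $\Phi$ by at most $C/n$. By the bounded differences inequality, maximizing over the $2^{Cv}$ choices adds at most $C\sqrt{v/n}$ to the expectation. Hence $\mathbb E\|\hat P-\bar P\|_*\le C(v_\ell/n)^{1/4}$.

Now remove the conditioning. For a state sequence $s\in[k]^{3k}$, consider

$$\mathbf 1\{(H_t,\dots,H_{t+3k-1})=s\}-\mathbf 1\{H_t=s_1\}\prod_{i<3k}T_{s_is_{i+1}}.$$

These variables are bounded and have conditional mean zero given $H_1,\dots,H_t$. They are therefore uncorrelated at distances of $3k$ or more, and their average has mean absolute value at most $C/\sqrt n$. Sum over $s$ and apply the emission kernel. Allowing $C/n$ for end effects, we get $\mathbb E\|\bar P-P_{3k}^{\hat\pi}\|_1\le C/\sqrt n$. ∎

## C. Rounding and Extrapolation

**Lemma 4.** *Let $\Delta\in E^{\otimes j}$, where $\dim E\le k$, $1\le j\le\ell$ and $\|\Delta\|_1\le C$. Suppose a pseudo-expectation of degree $2\ell$ has $\tilde{\mathbb E}\Delta(x)\ge\delta/2>0$. Then independent sign rounding of the $j$ blocks gives $|\Delta(\chi)|\ge c\delta^j$ with probability at least $c\delta^{2j}$.*

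*Proof.* Give $E$ the inner product in which an Auerbach basis is orthonormal. For each block $t$, choose an orthonormal basis $e_{t,a}$ diagonalizing the form $e\mapsto\tilde{\mathbb E}\langle e,x_t\rangle^2$. Call its eigenvalues $s_{t,a}^2$, with $s_{t,a}\ge0$. Then $\|e_{t,a}\|_1\le\sqrt k$, and

$$\Delta=\sum_a\Delta_a\bigotimes_te_{t,a_t},\qquad|\Delta_a|\le C.$$

Some multi-index $a$ satisfies $|\Delta_a\tilde{\mathbb E}\prod_t\langle e_{t,a_t},x_t\rangle|\ge c\delta$. A product of these linear forms has seminorm at most $C$, since its coefficients have absolute sum at most $C$. Applying Cauchy–Schwarz to one factor and the product of the others gives $|\Delta_a|s_{t,a_t}\ge c\delta$ for every $t$.

Tensor products preserve the order on positive semidefinite matrices. Therefore

$$\mathbb E\Delta(\chi)^2\ge2^{-j}\sum_a\Delta_a^2\prod_ts_{t,a_t}^2\ge c\delta^{2j}.$$

Since $|\Delta(\chi)|\le C$, the claim follows. ∎

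**Lemma 5.** *If two $k$-state HMMs satisfy $\|P_{2k}-Q_{2k}\|_1\le\eta$, then $\|P_h-Q_h\|_1\le Ch\,\eta^{1/(2k)}$ for all $h\ge1$.*

*Proof.* Assume $0<\eta\le1$ and put $\vartheta=\eta^{1/(2k)}$. Let $M_w$ be the direct sum of the matrices $\mathrm{diag}(O_{\cdot w})T$ of the two models. For row vectors $x\in\mathbb R^{2k}$, define

$$N_t(x)=\sum_{w_1,\dots,w_t}|xM_{w_1}\cdots M_{w_t}\mathbf 1|.$$

The $M_w$ are nonnegative and their sum is stochastic. So $N_t(x)\le N_{t+1}(x)\le\|x\|_1$ and $\sum_w\|xM_w\|_1\le\|x\|_1$. For $x_0=(\pi,-\pi')$ we have $N_h(x_0)=\|P_h-Q_h\|_1$.

We build orthonormal vectors, starting from $b_1=x_0/\|x_0\|_2$. Given $b_1,\dots,b_j$, let $\Pi$ be the orthogonal projection onto their span $X$. Suppose some $b_i$ has $\sum_w\|b_iM_w(I-\Pi)\|_1>\vartheta$. One coordinate contributes at least $\vartheta/(2k)$. Taking $\psi(w)$ to be its signs, the vector $y=\sum_w\psi(w)b_iM_w$ satisfies $\|y(I-\Pi)\|_2\ge\vartheta/(2k)$. Normalize $y(I-\Pi)$ to get $b_{j+1}$.

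We have $N_t(y)\le N_{t+1}(b_i)$ and $\|y\|_2\le C$. By induction, $N_{2k-j}(b_i)\le C\eta\vartheta^{1-j}$ for all $i\le j$. The construction stops with $j\le2k$. At that point every $x\in X$ satisfies

$$N_0(x)\le C\vartheta\|x\|_1,\qquad\sum_w\|xM_w(I-\Pi)\|_1\le C\vartheta\|x\|_1.$$

Let $\kappa_t=\sup_{0\ne x\in X}N_t(x)/\|x\|_1\le1$. Split each $xM_w$ into its projection and the remainder. This gives $\kappa_{t+1}\le\kappa_t(1+C\vartheta)+C\vartheta\le\kappa_t+2C\vartheta$. Hence $N_h(x_0)\le Ch\vartheta$. ∎

## D. Proof of Theorem 1

Write $P=P^{\hat\pi}$ and $\xi=\theta^{k+1}$. Take $\delta$ below a sufficiently small constant. By Lemma 2 and Markov's inequality, if $n\ge Cv_\ell(\xi\delta)^{-4}$, then with probability at least $1-\delta$,

$$\|\hat P-P_{3k}\|_*\le\xi.\tag{6}$$

Fix a text and hidden path satisfying (6).

**The dictionary has at most $k$ pairs.** Step 6 preserves biorthogonality. Indeed, $u_d$ lies in the range of $R$, $\phi_d$ lies in the range of $R^\top$, and $\langle\phi_d,u_d\rangle=1$. The step multiplies $R$ on the left by $I-u_d\,\mathrm{sign}(R\hat m)^\top$. So $\|R\|_{1\to1}\le2^d$ when there are $d$ pairs, and the bounds of Definition 1 hold.

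Let $V$ be the span of the emission laws. By (1), replacing $\hat P$ by $P$ in Step 5 gives a vector in $V$. By (6), $\hat m$ is within $C\xi$ of that vector in $\ell_1$. Likewise $u_0$ is within $\xi$ of $V$. Also,

$$\|R\hat m\|_1\ge|\langle\chi_t,R\hat m\rangle|=|\hat\Delta(\chi)|\ge\theta.$$

Since $R\hat m=\hat m-\sum_{j<d}\langle\phi_j,\hat m\rangle u_j$ and $\|\hat m\|_1\le C$, induction shows that $u_j$ is within $C\xi\theta^{-j}\le C\theta$ of some $u_j'\in V$, for $j\le k$.

If $u_0,\dots,u_k$ were all constructed, the matrix $\langle\phi_i,u_j'\rangle$ would be entrywise within $C\theta$ of the identity. It would be invertible, contradicting $\dim V\le k$. So the algorithm does not abort, and it executes Step 3 at most $k$ times.

**The final dictionary passes the low order tests.** In Step 3, let $\Delta$ be defined like $\hat\Delta$, with $P$ in place of $\hat P$. Then $\Delta\in(RV)^{\otimes|S|}$ and $\|\Delta\|_1\le C$.

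The rows of $2^{-k}R^\top$ have $\ell_1$ norm at most one. This matrix is thus a convex combination of matrices with a single entry $\pm1$ in each row. Each such matrix substitutes signed variables for variables, which preserves pseudo-expectations. Multilinearity and (6) give $|\tilde{\mathbb E}(\hat\Delta-\Delta)(x)|\le C\xi$ for every $\tilde{\mathbb E}$.

Suppose a test of order between $1$ and $\ell$ has $|P(\tau)|>\delta$. Then the corresponding $\Delta$ exceeds $\delta$ at some sign vectors. The pseudo-expectation found in Step 3 satisfies $\tilde{\mathbb E}\Delta\ge\delta-\theta-C\xi\ge\delta/2$. By Lemma 4, each draw has

$$|\hat\Delta(\chi)|\ge c\delta^\ell-C\xi\ge\theta$$

with probability at least $c\delta^{2\ell}$. All draws fail with probability at most $e^{-c/\delta}$.

So, except with probability $ke^{-c/\delta}\le C\delta$, Lemma 1 applies to the output. All tests of length $2k$ and positive order then satisfy $|P(\tau)|\le\mu$, where $\mu=C\delta^c/\gamma$. We may assume $\mu\ge\delta$.

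**The fitted model is accurate.** If $\Delta\in E^{\otimes2k}$ with $\dim E\le2k$, then expanding in an Auerbach basis and using (2) gives

$$\|\Delta\|_1\le C\max_{\text{tests }\tau}|\Delta(\tau)|.\tag{7}$$

The tensor $\tilde P$ agrees with $\hat P_{2k}$ on tests of order zero and vanishes on all other tests. Apply (7) with $E$ spanned by $V$ and the $u_j$. We obtain $\|\tilde P-P_{2k}\|_1\le C\mu$.

Next take an Auerbach basis of the row space of $OR^\top$, with dual vectors $x_i$. Let $L_0$ have the basis vectors as rows, and let $M_0$ have columns $OR^\top x_i$, padding both with zeros. Then $OR^\top=M_0L_0$.

Consider a grid point entrywise within $\delta$ of $(\hat\pi,T,(O\phi_j)_j,M_0)$. Its linear program is feasible, as $(O,L_0)$ shows. For any solution $(O',L)$ and any $x\in[-1,1]^v$,

$$\|O'\phi_j-O\phi_j\|_\infty\le2\delta,\qquad\|O'R^\top x-OR^\top\bar x\|_\infty\le C\delta,$$

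where $\bar x=\sum_i(Lx)_ix_i\in[-k,k]^v$.

By (1), the resulting model is within $C\delta$ of $P$ on tests of order zero. On other tests its absolute value is at most $C\mu$. Apply (7) with $E$ spanned by the rows of $O$ and $O'$. This candidate is within $C\mu$ of $P_{2k}$. The selected model is at least as close to $\tilde P$, so it too satisfies $\|Q_{2k}-P_{2k}\|_1\le C\mu$.

**Conclusion.** Lemma 5 and the failure probabilities give

$$\mathbb E\|Q_h-P_h\|_1\le Ch\mu^{1/(2k)}+C\delta.$$

Choose $\delta$ of order $(\epsilon\gamma/C)^C$, with $C$ large enough. All tensors, grids, linear programs and semidefinite programs then have size $(v/\delta)^{O(1)}$, so the running time is $n^{O(1)}$. ∎

## E. Proof of Theorem 2

Let $m=n-h$. Apply Theorem 1 to $W_1,\dots,W_m$ with accuracy $\epsilon_1$, and let $\hat\pi$ refer to these $m$ positions. For a context $z\in[v]^h$, let $q_z$ be the law under $Q$ of word $h+1$ given that the first $h$ words are $z$. Use the uniform law if this is undefined. Predict with $z$ equal to the last $h$ observed words.

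Define $p_z$ in the same way under the true stationary law, and $p_z^s$ under the start $H_1=s$. Only states with $\pi_s>0$ occur below.

The quantities $I(H_1;W_{j+1}\mid W_1,\dots,W_j)$ are nonincreasing in $j$ and sum to at most $\log k$ [19, Section 4.5]. Put $\rho=\sqrt{2\log k/h}$. Pinsker's inequality gives

$$\sum_s\pi_s\,\mathbb E_{z\sim P_h^s}\|p_z^s-p_z\|_1\le\rho.$$

By data processing, $p_z$ also has risk at most $\rho$ against the oracle that sees the whole text.

Let $e(s)=\mathbb E_{z\sim P_h^s}\|q_z-p_z\|_1$. The mean $\ell_1$ distance between two conditional laws is at most twice the distance between the joint laws. Pass through the conditional law under $P^{\hat\pi}$ and use convexity:

$$\sum_s\hat\pi_se(s)\le2\|Q_{h+1}-P_{h+1}^{\hat\pi}\|_1+\sum_s\hat\pi_s\,\mathbb E_{z\sim P_h^s}\|p_z^s-p_z\|_1.$$

Since $\mathbb E\hat\pi=\pi$, the right side has mean at most $2\epsilon_1(h+1)+\rho$.

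Call time $t$ *rare* if the state $H_t$ occurs fewer than $\eta m$ times in the preceding $m$ positions. Among times $m+1,\dots,2m$, each state has at most $\eta m+1$ rare times, as one sees from its last rare time. By stationarity, $\Pr(\hat\pi_{H_{m+1}}<\eta)\le k(\eta+1/m)$.

Given $H_{m+1}$, the final context is independent of the earlier states and words. Therefore

$$\mathrm{risk}\le\rho+\mathbb Ee(H_{m+1})\le\rho+\frac{2\epsilon_1(h+1)+\rho}{\eta}+2k\Big(\eta+\frac1m\Big).$$

Take $\eta=\epsilon/(10k)$, the least $h$ with $\rho\le\epsilon\eta/10$, and $\epsilon_1=\epsilon\eta/(10(h+1))$. The risk is then at most $\epsilon$ for $n$ as stated.

For KL error, use $q'=(1-\epsilon)q+\epsilon/v$, whose risk is at most $3\epsilon$. Whenever $p\ge q'$, we have $p\log(p/q')\le(p-q')(1+\log(v/\epsilon))$. Sum this over the words for which $p\ge q'$ and take expectations. ∎

## F. Proof of Theorem 3

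It suffices to treat $k=\ell+1$. Splitting a state into copies preserves the law of the text, the rank of $T$ and the positivity of its entries.

### F.1 The hidden chain

Label the states by $z_s=s-\ell/2$, for $0\le s\le\ell$, and let $F(z)=\prod_s(z-z_s)$. Since $\sum_s z_s=0$, the polynomial $zF'/k-F$ has degree $\ell-1$, with leading coefficient $\sum_s z_s^2/k$. As $\ell\ge3$, the polynomial

$$G(z)=(z^\ell-\omega)F'(z)/k-z^{\ell-1}F(z)$$

has degree $2\ell-2$ for every $\omega$.

Solving $G(z_*)=0$ expresses $\omega$ as a nonconstant rational function of $z_*$. So we can choose a rational $\omega\notin\{0,z_0^\ell,\dots,z_\ell^\ell\}$ for which $G$ has a real root. Having even degree, $G$ then has at least two real linear factors. Hence $G=X_0Y_0$ for real polynomials $X_0,Y_0$ of degree $\ell-1$. Neither vanishes at any $z_s$.

For $0\le j<\ell$, let $X_j$ and $Y_j$ be the real polynomials of degree below $\ell$ with

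$$X_j\equiv z^jX_0,\qquad Y_j\equiv z^{-j}Y_0\pmod{z^\ell-\omega}.$$

Put $f_j(s)=X_j(z_s)/X_0(z_s)$ and $g_j(s)=Y_j(z_s)/Y_0(z_s)$, so that $f_0=g_0=1$. We claim that for $e\in\{0,1\}$,

$$\frac1k\sum_sg_i(s)z_s^ef_j(s)=\frac1\ell\sum_{\zeta^\ell=\omega}\zeta^{j+e-i}=\begin{cases}1&j+e-i=0,\\ \omega&j+e-i=\ell,\\ 0&\text{otherwise.}\end{cases}\tag{8}$$

Consider the rational function $z^eY_iX_j/((z^\ell-\omega)F)$. Its numerator has degree at most $2\ell-1$ and its denominator has degree $2\ell+1$, so its residues sum to zero. At $z_s$ we have $X_0Y_0=(z_s^\ell-\omega)F'(z_s)/k$, so the residue is $g_i(s)z_s^ef_j(s)/k$. At a root $\zeta$ of $z^\ell-\omega$ we have $X_0Y_0=-\zeta^{\ell-1}F(\zeta)$, so the residue is $-\zeta^{j+e-i}/\ell$. This proves (8).

Choose a rational $\alpha\in(0,1/8]$ small enough that all entries of

$$T_{ss'}=\frac1k\Big(1+\alpha\sum_{j=1}^{\ell-1}f_j(s)g_j(s')\Big)$$

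are positive. By (8) with $e=0$, this matrix is doubly stochastic and has rank $\ell$. Start the chain from the uniform law.

We now compute $\mathbb E\prod_{t\in B}z_{H_t}$ for a finite set of times $B$. Expand each transition as a sum over $j\in\{0,\dots,\ell-1\}$. The index is $0$ before the first position and after the last. By (8), it stays fixed at times outside $B$ and decreases by one modulo $\ell$ at times in $B$. Each full cycle contributes $\omega$. Each transition with nonzero index contributes $\alpha$.

So the moment vanishes unless $\ell$ divides $|B|$. In that case, split $B$ in increasing order into $\ell$-sets $A$. Then

$$\mathbb E\prod_{t\in B}z_{H_t}=\prod_A\omega\,\alpha^{\max A-\min A}.\tag{9}$$

### F.2 The text

The vocabulary is $[N]\times\{\pm1\}$, so $v=2N$. For a secret $\sigma$, give the word $w=(i,b)$ the sign $S(w)=b\sigma_i$. Set

$$O_{sw}=\frac{1+\beta z_sS(w)}{v}.$$

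Choose a rational $\beta>0$ so small that these entries are positive and $\kappa=\omega\beta^\ell$ satisfies $|\kappa|\le\lambda$.

Call a family of $\ell$-sets of positions *separated* if the intervals $[\min A,\max A]$ are pairwise disjoint. By (9), the density of $W_1,\dots,W_{n+1}$ with respect to uniform text is

$$\sum_{\mathcal A\text{ separated}}\ \prod_{A\in\mathcal A}\Big(\kappa\,\alpha^{\max A-\min A}\prod_{t\in A}S(W_t)\Big).\tag{10}$$

### F.3 Generating the text from XOR equations

Put $p(A)=(|\kappa|/\lambda)\alpha^{\max A-\min A}$ and $p(\mathcal A)=\prod_{A\in\mathcal A}p(A)$. We need a random separated family $\mathcal F$ such that

$$\Pr(\mathcal F\supseteq\mathcal A)=p(\mathcal A)\quad\text{for every separated }\mathcal A.\tag{11}$$

Following Shearer [14], define

$$\Pr(\mathcal F=\mathcal A)=\sum_{\mathcal B\supseteq\mathcal A\text{ separated}}(-1)^{|\mathcal B\setminus\mathcal A|}p(\mathcal B).$$

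Möbius inversion gives (11), including total mass one. It remains to check nonnegativity.

The sum factors as $p(\mathcal A)\prod_IZ_{|I|}$. Here $I$ ranges over the gaps left by the intervals of $\mathcal A$, and $Z_m=\sum(-1)^{|\mathcal B|}p(\mathcal B)$ is summed over separated families in $[m]$. Considering whether position $m$ is used gives

$$Z_0=1,\qquad Z_m=Z_{m-1}-\frac{|\kappa|}{\lambda}\sum_{j=\ell}^m\binom{j-2}{\ell-2}\alpha^{j-1}Z_{m-j}.$$

Suppose $Z_i\ge Z_{i-1}/2>0$ for $1\le i<m$. Then $Z_{m-j}\le2^{j-1}Z_{m-1}$, so the subtracted term is at most $\frac12Z_{m-1}\sum_{j\ge3}(4\alpha)^{j-1}\le Z_{m-1}/4$. By induction every $Z_m$ is positive.

The product form lets us sample $\mathcal F$ in polynomial time, up to exponentially small error. Draw its intervals by dynamic programming, and then draw their interior points uniformly.

For each $A\in\mathcal F$, take a fresh equation $(i_1,\dots,i_\ell,y)$. Fill the positions of $A$ with words $(i_j,b_j)$, where the $b_j$ are uniform signs subject to $\prod_jb_j=y\,\mathrm{sign}(\kappa)$. Fill all other positions with uniform words. This procedure does not use $\sigma$.

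Under the null law, the resulting text is uniform. Under the planted law, its density is

$$\mathbb E_{\mathcal F}\prod_{A\in\mathcal F}\Big(1+\mathrm{sign}(\kappa)\lambda\prod_{t\in A}S(W_t)\Big).$$

Expanding the product and using (11) gives exactly (10).

### F.4 A predictor gives a distinguisher

Let $b_0=|\kappa|\alpha^{\ell-1}$ and $\epsilon_0=b_0/4$. Under the planted law, let $p$ be the oracle's prediction of $W_{n+1}$, and let $u$ be the uniform law. By (10), the product of the last $\ell$ word signs has mean $\pm b_0$. Hence $\mathbb E\|p-u\|_1\ge b_0$.

Suppose a polynomial-time predictor has risk at most $\epsilon_0$. Generate $n+1$ words as in F.3 and run the predictor on the first $n$, obtaining $q$. Put $\psi=\mathrm{sign}(q-u)$ and accept with probability

$$\tfrac12+\tfrac14\big(\psi(W_{n+1})-\langle u,\psi\rangle\big).$$

Under the null law the acceptance probability is $1/2$. Under the planted law,

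$$\langle p-u,\psi\rangle\ge\|q-u\|_1-\|p-q\|_1\ge\|p-u\|_1-2\|p-q\|_1,$$

so the acceptance probability is at least $1/2+b_0/8$.

The reduction uses at most $n+1$ equations. For $n=\lceil(2N)^a\rceil$ and $a<a'<\ell/2$, this is at most $N^{a'}$ for large $N$. That contradicts Assumption 2. ∎
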